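\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\alg}{\textsc{PC-PD}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\alg: Accelerated Distributionally Robust Federated Learning\\ with Optimal Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
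\maketitle

\begin{abstract}
\noindent
We give a predictor--corrector primal-dual method, \alg, for distributionally robust federated learning with $N$ smooth, $\mu$-strongly convex client losses. In each round a client evaluates one exact loss and $J$ stochastic gradients of variance $\zeta^2$. In this model \textsc{Scaff-PD} has squared error $O(1/R^2+\zeta^2/R)$ after $R$ rounds. For every convex regularizer on the client weights, \alg{} has squared error
\[
O\Big(\kappa e^{-\Omega(R/\sqrt\kappa)}\|x^0-\xs\|^2+\Big(1+\frac NR\Big)\frac{\|\ls\|^2\zeta^2}{\mu^2JR}\Big),
\]
where $\kappa$ is the condition number and $\ls$ is the unknown optimal weight vector. For $R\ge N$ the variance term is optimal, even among algorithms that are told $\ls$. We also show that a polynomial burn-in is necessary: in the worst case, no algorithm attains this rate with fewer than $\widetilde\Omega(N^{1/7})$ rounds.
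\end{abstract}

\section{Introduction}

A federated model that is good on average can be poor for some clients. Distributionally robust optimization (DRO) addresses this by letting an adversary choose the client weights \citep{mohri}. Yu, Karimireddy, Ma and Jordan \citep{yu} study the formulation
\begin{equation}\label{eq:dro}
\min_{x\in\R^d}\max_{\lambda\in\Lambda}\Big\{F(x,\lambda):=\sum_{i=1}^N\lambda_if_i(x)-\psi(\lambda)\Big\}.
\end{equation}
For strongly convex losses, their algorithm \textsc{Scaff-PD} has squared error $O(1/R^2+\zeta^2/R)$. The first term becomes geometric if $\psi$ is strongly convex.

A natural benchmark is the problem in which the optimal weights $\ls$ are given in advance. Accelerated minibatch SGD on $\sum_i\ls_if_i$ then has squared error of order
\begin{equation}\label{eq:benchmark}
\kappa e^{-\Omega(R/\sqrt\kappa)}\|x^0-\xs\|^2+\frac{\|\ls\|^2\zeta^2}{\mu^2JR}
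\end{equation}
\citep{ghadimi}. The factor $\|\ls\|^2\in[1/N,1]$ is the statistical benefit of collaboration. When the weights are spread out, it gives a linear speedup in $N$. With exact gradients, the first term of \eqref{eq:benchmark} is known to be attainable for \eqref{eq:dro} \citep{nesterov,drao}. To our knowledge, no earlier method attains both terms. We therefore ask:
\begin{center}
\parbox{0.9\textwidth}{\emph{With stochastic gradients, how much does it cost not to know the optimal client weights?}}
\end{center}

\subsection{Our Contributions}

\paragraph{Algorithm.} \alg{} predicts the next weights from a robust estimate of the client gradients. It then corrects the model with fresh gradients and the weights with exact losses. Its oracle budget per round is that of \textsc{Scaff-PD}.

\paragraph{Convergence.} For every convex $\psi$, \alg{} attains \eqref{eq:benchmark} as soon as $R\ge N$ (Theorem~\ref{thm:scc}). The bound contains no Lipschitz constant of the losses and no measure of heterogeneity, and the noise needs only a finite variance. For strongly convex $\psi$ and large enough $J$, the condition $R\ge N$ can be dropped (Theorem~\ref{thm:scsc}). Table~\ref{tab} compares the round complexities.

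\paragraph{Lower bounds.} The variance term of \eqref{eq:benchmark} is necessary for every attainable $\ls$, although losses are observed exactly (Theorem~\ref{thm:lower1}). Moreover, \eqref{eq:benchmark} is unattainable in general when $R^7\log^2N\ll N$ (Theorem~\ref{thm:lower2}). Thus DRO is strictly harder than weighted averaging when rounds are few, and equally hard after polynomially many rounds.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & $\psi$ & Rounds for $\E\|x-\xs\|^2\le\varepsilon$\\
\midrule
\textsc{Scaff-PD} \citep[Thm.~5.1]{yu} & convex & $C_1/\sqrt\varepsilon+C_2\zeta^2/\varepsilon$\\
\textsc{Scaff-PD} \citep[Thm.~5.5]{yu} & strongly convex & $\big(\kappa+L_{\lambda x}/\sqrt{\mu\mu_\lambda}+\zeta^2/(\mu^2\varepsilon)\big)\log(1/\varepsilon)$\\
DRAO \citep{drao}, only $\zeta=0$ & convex & $\sqrt\kappa\log(1/\varepsilon)$\\
\midrule
Theorem~\ref{thm:scc} & convex & $\sqrt\kappa\log(1/\varepsilon)+Q+\sqrt{NQ}$\\
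Theorem~\ref{thm:scsc} & strongly convex & $\sqrt{\kappa+N\zeta^2/(J\mu\mu_\lambda)}\,\log(1/\varepsilon)+Q$\\
Theorem~\ref{thm:lower1} & either & $\Omega(Q)$\\
\bottomrule
\end{tabular}
\caption{Here $Q=\|\ls\|^2\zeta^2/(\mu^2J\varepsilon)$, $L_{\lambda x}$ is the Lipschitz constant of the loss vector, and $C_1,C_2$ depend on the problem. Problem constants inside logarithms are omitted.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Federated DRO.} The agnostic objective is due to Mohri et al.\ \citep{mohri}, and Deng et al.\ \citep{deng} added local steps. \textsc{Scaff-PD} \citep{yu} combines control variates with accelerated primal-dual updates \citep{hamedani,sapd}. Recent papers treat random participation \citep{rahimi} and Wasserstein ambiguity within clients \citep{liu}, which are different models from ours.

\paragraph{Composite optimization.} Nesterov \citep[Section~2.3]{nesterov} obtains an accelerated linear rate for a maximum of smooth functions by linearizing inside the maximum. Lan and Zhang \citep{drao} extend this prox-linear approach to \eqref{eq:dro} and prove matching communication lower bounds. Theirs is the closest work to ours, and we claim no new rate for $\zeta=0$. If function values are noisy too, Zhang and Lan \citep{nested} show that a nonsmooth outer function forces $\Omega(1/\varepsilon^2)$ samples even under strong convexity. Like \citep{yu}, we assume exact values.

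\paragraph{Techniques.} We use the three-sequence form of acceleration \citep{tseng}, the two dual steps of mirror-prox \citep{juditsky}, and a two-phase schedule as in \citep{stich}. Correcting an implicit step taken on a surrogate is an idea from \citep{solodov,beznosikov}. Resampling after a dual update appears in \citep{nested}. The robust mean is that of \citep{ny,hsu}. Our contribution is an arrangement in which the bias of this estimator, and its correlation with the weights, affect only a lower-order term.

\paragraph{Lower bounds.} Theorem~\ref{thm:lower2} is a reduction from solving a linear system by matrix-vector products. For that problem we use the Wishart conditioning argument of Braverman et al.\ \citep{braverman}; see \citep{derezinski,shamir,wu} for recent bounds. We prove the version we need in Lemma~\ref{lem:wishart}.

\section{Problem Setup}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\Delta^N$ for the probability simplex and $\kappa=L/\mu$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $P(x)=\max_{\lambda\in\Lambda}F(x,\lambda)$ and $P^\star=\min P$. We put
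\[
u(x)=\tfrac\mu2\|x\|^2,\qquad h_i=f_i-u,\qquad h=(h_1,\dots,h_N),
\]
so that $F(x,\lambda)=\ip{\lambda}{h(x)}+u(x)-\psi(\lambda)$ on the simplex.

\medskip\noindent
\textbf{Choosing $\psi$ and $\Lambda$.} The agnostic objective has $\psi=0$ and $\Lambda=\Delta^N$. Conditional value at risk (CVaR) at level $\alpha$ adds the constraints $\lambda_i\le1/(\alpha N)$, so that $\|\ls\|^2\le1/(\alpha N)$. The main example of \citep{yu} is the $\chi^2$ penalty
\begin{equation}\label{eq:chi}
\psi(\lambda)=\frac{\rho}{2N}\sum_{i=1}^N(N\lambda_i-1)^2,\qquad\Lambda=\Delta^N .
\end{equation}

\noindent
\textbf{Definitions and assumptions.} The following hold throughout.

\begin{assumption}[Objective]
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. The set $\Lambda\subseteq\Delta^N$ is nonempty, closed and convex. The function $\psi:\Lambda\to\R$ is lower semicontinuous and $\mu_\lambda$-strongly convex, with $\mu_\lambda\ge0$.
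\end{assumption}

\begin{assumption}[Noise]
A gradient call by client $i$ at $x$ returns $g_i(x)$ with $\E g_i(x)=\nabla f_i(x)$ and $\E\|g_i(x)-\nabla f_i(x)\|^2\le\zeta^2$. Different calls use independent randomness.
\end{assumption}

The proofs in \citep{yu} also use simplex weights and independent noise. By the minimax theorem $F$ has a saddle point, and $(\xs,\ls)$ denotes any one.

In one \emph{round}, the server broadcasts one point and receives the exact losses of all clients at that point. Each client makes at most $J$ gradient calls, at points of its choice, and exchanges $O(1)$ vectors with the server. This model includes \textsc{Scaff-PD} with $J-1$ local steps. Our lower bounds hold even if the exchange of messages is unrestricted.

\section{\alg: Accelerated Primal-Dual Algorithm with Predicted Weights}

The method has three tunable parameters: an integer $q\ge2$, a rate $\theta\in(0,1/(3\sqrt\kappa)]$ and a number $B'\ge0$. They are set in Section~\ref{sec:theory}. Define
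\[
p=\frac q{q-1},\quad \ell=\Big\lceil\frac{4q+1}J\Big\rceil,\quad b=\ell J,\quad T=\Big\lfloor\frac R{2\ell}\Big\rfloor,\quad \sigma^2=\frac{\zeta^2}b,\quad \eta=36\sigma\sqrt q\,(40N)^{1/q}.
\]
There are $T$ iterations. Each uses two loss evaluations and two batches of $b$ gradients, and so fits in $2\ell$ rounds. All our choices have $\ell\le9$. With $T_0=\lfloor T/2\rfloor$, let
\begin{equation}\label{eq:schedule}
S_t=(1+\theta)^{\min\{t,T_0\}}\big(1+\theta(t-T_0)_+\big),\quad A_t=S_t^2,\quad a_t=A_t-A_{t-1},\quad \alpha_t=\frac{a_t}{A_t},
\end{equation}
and set $c_t=a_t^2/(\mu A_{t-1})$ and $B=120\sigma^2\sum_{t=1}^Tc_t$. Let $\D_t$ be the Bregman divergence of
\[
\lambda\mapsto\frac{B+\mu_\lambda A_t}2\|\lambda\|^2+\frac{(q-1)B'}2\|\lambda\|_p^2 .
\]
The primal and dual steps of iteration $t$ are
\[
X_t(g)=(1-\alpha_t)z^{t-1}-\frac{\alpha_t}\mu g,\qquad
Y_t(s)=\argmax_{\lambda\in\Lambda}\big\{a_t(\ip s\lambda-\psi(\lambda))-\D_{t-1}(\lambda,\lambda^{t-1})\big\}.
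\]
Ties can occur only when $\zeta=0$, and then any maximizer may be used.

To form the \emph{robust mean} of $b$ samples, average $4q+1$ disjoint groups of $\lfloor b/(4q+1)\rfloor$ samples each. Around each group mean, take the smallest closed ball containing at least $2q+1$ group means. Return the centre of the smallest of these balls.

\begin{algorithm}[ht]
\caption{\alg$(x^0)$}
\begin{algorithmic}
\STATE $z^0=x^0$, \ $\lambda^0=(1/N,\dots,1/N)$
\FOR{$t=1,\dots,T$}
\STATE \texttt{\# (1) Query at the extrapolated point}
\STATE $y^t=(1-\alpha_t)x^{t-1}+\alpha_tz^{t-1}$
\STATE Client $i$ draws $b$ samples of $g_i(y^t)-\mu y^t$. It sends their mean, their robust mean and $h_i(y^t)$.
\STATE Stack the means as the rows of $\bar G$ and the robust means as the rows of $\hat G$.
\STATE \texttt{\# (2) Predict}
\STATE $\bar s=\big(A_th(y^t)-A_{t-1}h(x^{t-1})\big)/a_t$. Find $(w^t,\nu^t)$ such that
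\begin{equation}\label{eq:predict}
w^t=X_t\big(\bar G^\top\lambda^{t-1}+\hat G^\top(\nu^t-\lambda^{t-1})\big),\qquad \nu^t=Y_t\big(\bar s+\hat G(w^t-z^{t-1})\big).
\end{equation}
\STATE $x^t=(1-\alpha_t)x^{t-1}+\alpha_tw^t$
\STATE \texttt{\# (3) Correct}
\STATE Client $i$ sends $h_i(x^t)$ and the mean of $b$ fresh samples of $g_i(y^t)-\mu y^t$, which is row $i$ of $G$.
\STATE $s^t=\big(A_th(x^t)-A_{t-1}h(x^{t-1})\big)/a_t$, \quad $z^t=X_t(G^\top\nu^t)$, \quad $\lambda^t=Y_t(s^t)$
\ENDFOR
\STATE \textbf{Return:} $x^T$
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{The predictor.} The server solves \eqref{eq:predict} without communication. With $\bar w=X_t(\bar G^\top\lambda^{t-1})$, it lets $\nu^t$ maximize the concave function
\[
a_t\Big(\ip{\bar s+\hat G(\bar w-z^{t-1})}\lambda-\psi(\lambda)-\frac{\alpha_t}{2\mu}\|\hat G^\top(\lambda-\lambda^{t-1})\|^2\Big)-\D_{t-1}(\lambda,\lambda^{t-1})
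\]
over $\Lambda$, and defines $w^t$ by the first equation of \eqref{eq:predict}. The optimality condition of this $N$-dimensional problem is the second equation. Since $y^1=x^0$, no separate query is needed for $h(x^0)$.

\medskip\noindent
\textbf{The three gradient estimates.} A prox-linear step with noisy gradients is biased, because its weights adapt to the noise. For example, with identical one-dimensional losses and the agnostic objective, it does not move unless all $N$ estimates have the same sign. The fresh estimate $G$ removes this bias. The robust estimate $\hat G$ has light tails but may itself be biased, so its errors need not cancel across clients. In the analysis it multiplies only \emph{changes} in the weights. The full weight vector $\lambda^{t-1}$ is multiplied by the unbiased estimate $\bar G$.

\section{Theoretical Analysis}\label{sec:theory}

Sections~\ref{sec:scc} and~\ref{sec:scsc} give upper bounds, which are proved in Appendix~\ref{app:upper}. Section~\ref{sec:lower} gives lower bounds, which are proved in Appendix~\ref{app:lower}.

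\subsection{Strongly-convex-concave Setting}\label{sec:scc}

Here $\psi$ is any convex function, and the algorithm is run with $\mu_\lambda=0$.

\begin{condition}\label{cond:scc}
Take $\theta=1/(3\sqrt\kappa)$ and $B'=10\eta^2\max_tc_t$. Take either (a) $q=2$, or (b) $q=\lceil2+\log N\rceil$, the latter provided that $J\ge13+4\log N$.
\end{condition}

\begin{theorem}\label{thm:scc}
Under Condition~\ref{cond:scc}, for every $R\ge1$,
\begin{equation}\label{eq:main}
\E\|x^T-\xs\|^2\le C\kappa e^{-R/(C\sqrt\kappa)}\|x^0-\xs\|^2+\frac{C\zeta^2}{\mu^2JR}\Big(\|\ls\|^2+\frac\Gamma R\Big),
\end{equation}
where $\Gamma=N\|\ls\|^2$ in case (a) and $\Gamma=\log^2(2N)$ in case (b). Moreover, with $\chi=\max_{\lambda\in\Lambda}\|\lambda\|^2$,
\begin{equation}\label{eq:gap}
\E P(x^T)-P^\star\le Ce^{-R/(C\sqrt\kappa)}\big(P(x^0)-P^\star\big)+\frac{C\zeta^2}{\mu JR}\Big(\chi+\frac{\Gamma'}R\Big),
\end{equation}
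where $\Gamma'=N\chi$ in case (a) and $\Gamma'=\log^2(2N)$ in case (b).
\end{theorem}

\begin{remark}
The benchmark \eqref{eq:benchmark} is attained for $R\ge N$ in case (a), and for $R\ge\log^2(2N)/\|\ls\|^2$ in case (b). The parameters do not depend on $\ls$. Relative to \citep[Theorem~5.1]{yu}, the $1/R^2$ term becomes an accelerated linear rate, and the variance term gains the factor $\|\ls\|^2/J$. For CVaR this factor is at most $1/(\alpha NJ)$. Since $P$ may be nonsmooth, \eqref{eq:gap} does not follow from a bound on the distance.
\end{remark}

The server sees the individual rows of $\hat G$, whereas \textsc{Scaff-PD} needs only weighted sums of client vectors. The next variant has the same property, so it is compatible with secure aggregation. Its hypothesis follows from \citep[Assumption~3.3]{yu}.

\begin{corollary}\label{cor:agg}
Suppose $\|\sum_iv_i\nabla f_i(x)\|\le L_{\lambda x}\|v\|$ for all $x$ and all $v$ with $\sum_iv_i=0$. Run \alg{} under Condition~\ref{cond:scc}(a), but with $\hat G=0$ and $\eta=\max\{\sigma,L_{\lambda x}\}$. Then
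\[
\E\|x^T-\xs\|^2\le C\kappa e^{-R/(C\sqrt\kappa)}\|x^0-\xs\|^2+\frac{C\|\ls\|^2}{\mu^2}\Big(\frac{\zeta^2}{JR}+\frac{L_{\lambda x}^2}{R^2}\Big).
\]
\end{corollary}

\subsection{Strongly-convex-strongly-concave Setting}\label{sec:scsc}

When $\mu_\lambda>0$, the curvature of $\psi$ can take the place of $B'$.

\begin{condition}\label{cond:scsc}
Take $q=2$, $B'=0$ and $\theta=\frac13\big(\kappa+7\eta^2/(\mu\mu_\lambda)\big)^{-1/2}$.
\end{condition}

\begin{theorem}\label{thm:scsc}
Let $\bar\kappa=\kappa+N\zeta^2/(J\mu\mu_\lambda)$. Under Condition~\ref{cond:scsc}, for every $R\ge1$,
\[
\E\|x^T-\xs\|^2\le Ce^{-R/(C\sqrt{\bar\kappa})}\Big(\kappa\|x^0-\xs\|^2+\frac{\mu_\lambda}\mu\|\lambda^0-\ls\|^2\Big)+\frac{C\|\ls\|^2\zeta^2}{\mu^2JR}.
\]
\end{theorem}

\begin{remark}
Relative to \citep[Theorem~5.5]{yu}, $\kappa$ is replaced by $\sqrt\kappa$, and the size $L_{\lambda x}$ of the Jacobian is replaced by the size $\zeta\sqrt{N/J}$ of its noise. The penalty \eqref{eq:chi} has $\mu_\lambda=\rho N$. In that case $\bar\kappa\le2\kappa$ whenever $J\ge\zeta^2/(L\rho)$, for any number of clients.
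\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

For methods whose iterates obey a span condition, $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are known to be necessary \citep{arjevani,drao}. We treat the variance term, for arbitrary randomized algorithms. Fix $\mu,\zeta>0$ and $J,R\ge1$, let $x^0=0$, and let $\hat x$ be the output after $R$ rounds.

\begin{theorem}\label{thm:lower1}
Fix $\Lambda$, $\psi$, and any $\lambda^\circ$ that maximizes $\ip v\lambda-\psi(\lambda)$ over $\Lambda$ for some $v\in\R^N$. For every algorithm there is an instance with $L=\mu$ and saddle point $(\xs,\lambda^\circ)$ such that
\[
\E\|\hat x-\xs\|^2\ge\frac{\|\lambda^\circ\|^2\zeta^2}{8\mu^2JR}=\frac14\|x^0-\xs\|^2 .
\]
\end{theorem}

The optimal weights of any instance satisfy the hypothesis, with $v_i=f_i(\xs)$. The next result shows that the term $\Gamma/R$ in \eqref{eq:main} cannot be deleted.

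\begin{theorem}\label{thm:lower2}
Let $N\ge CR$ be even, and put
\[
\varepsilon_\star=\frac{\zeta^2}{\mu^2JR}\cdot\frac1{R^{7/2}\sqrt N\log N}.
\]
There is $\rho>0$ such that, for the penalty \eqref{eq:chi} and every algorithm, some instance with $L=\mu$ satisfies
\[
\|\ls\|^2\le2/N,\qquad\|x^0-\xs\|^2\le C\varepsilon_\star,\qquad\E\|\hat x-\xs\|^2\ge c\,\varepsilon_\star .
\]
\end{theorem}

\begin{remark}
On these instances, \eqref{eq:benchmark} divided by $\varepsilon_\star$ is $O(e^{-\Omega(R)}+R^{7/2}\log N/\sqrt N)$. This tends to zero if $R\to\infty$ and $R^7\log^2N=o(N)$. Hence no algorithm satisfies \eqref{eq:benchmark} in this range, whatever the absolute constants. The proof uses the fact that all clients report their losses at a common point, as they do in \textsc{Scaff-PD} and \alg.
\end{remark}

\section{Conclusions}

For strongly convex federated DRO with exact losses, not knowing the optimal weights costs only absolute constants once $R\ge N$. In the worst case it costs more when $R$ is well below $N^{1/7}$. We have not determined the exponent between $1/7$ and $1$. The results are theoretical: the constants are not optimized, the method needs $L,\mu,\zeta$ and $R$ as inputs, and the server's subproblems are assumed to be solved exactly.

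\appendix

\section{Technical Lemmas}

Within iteration $t$, let $H$ be the matrix with rows $\nabla h_i(y^t)$, and write
\[
\bar U=\bar G-H,\qquad\hat U=\hat G-H,\qquad U=G-H .
\]

\begin{lemma}[Robust means]\label{lem:robust}
There is a random variable $M_t$ such that
\begin{equation}\label{eq:robust}
\|\hat U^\top v\|\le M_t\|v\|_p\ \text{ whenever }\sum_iv_i=0,\qquad\E(M_t^2-\eta^2)_+\le\sigma^2/N .
\end{equation}
\end{lemma}

\begin{proof}
Assume $\sigma>0$, and condition on the past, so that the rows $\hat U_i$ are independent. Set $M_t=(\sum_i\|\hat U_i\|^q)^{1/q}$. The first claim is H\"older's inequality.

Fix $i$. Each group mean has variance at most $2(4q+1)\sigma^2\le\tau^2:=9q\sigma^2$. Let $r$ be the median of the norms of the $4q+1$ group errors. At least $2q+1$ group means lie within $r$ of $\nabla h_i(y^t)$. The selected ball therefore has radius at most $2r$ and contains one of them, so $\|\hat U_i\|\le3r$. Chebyshev's inequality and a union bound give
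\[
\Pr(\|\hat U_i\|>6\tau s)\le\binom{4q+1}{2q+1}(4s^2)^{-(2q+1)}\le s^{-(4q+2)}.
\]
Integrating, $\E(\|\hat U_i\|/(6\tau))^{4q}\le1+2q$. Thus $Z_i=(\|\hat U_i\|/(12\tau))^q$ has $\E Z_i^4\le1$. The sum $Z=\sum_iZ_i$ satisfies $\E Z\le N$ and $\E(Z-\E Z)^4\le16N+3N^2\le19N^2$. Hence
\[
\E(Z-40N)_+\le\frac{\E(Z-\E Z)^4}{(39N)^3}\le\frac{19}{39^3N}.
\]
Now $M_t^2=1296q\sigma^2Z^{2/q}$ and $\eta^2=1296q\sigma^2(40N)^{2/q}$. The map $s\mapsto s^{2/q}$ is $(2/q)$-Lipschitz on $[1,\infty)$. So $\E(M_t^2-\eta^2)_+\le2592\cdot19\,\sigma^2/(39^3N)\le\sigma^2/N$.
\end{proof}

\begin{lemma}[Proximal steps]\label{lem:prox}
If $z^+=X_t(g)$, then for all $w,x$,
\begin{multline}\label{eq:primal}
a_t\big(\ip g{w-x}+u(w)-u(x)\big)=\frac{\mu A_{t-1}}2\big(\|x-z^{t-1}\|^2-\|w-z^{t-1}\|^2\big)\\+\frac{\mu A_t}2\big(\|w-z^+\|^2-\|x-z^+\|^2\big).
\end{multline}
If $\lambda^+=Y_t(s)$, then for all $\lambda\in\Lambda$,
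\begin{equation}\label{eq:dual}
a_t\big(\ip s{\lambda-\lambda^+}-\psi(\lambda)+\psi(\lambda^+)\big)\le\D_{t-1}(\lambda,\lambda^{t-1})-\D_{t-1}(\lambda^+,\lambda^{t-1})-\D_t(\lambda,\lambda^+).
\end{equation}
For $\lambda,\lambda'\in\Delta^N$,
\begin{align}
\D_t(\lambda,\lambda')&\ge\tfrac12(B+\mu_\lambda A_t)\|\lambda-\lambda'\|^2+\tfrac12B'\|\lambda-\lambda'\|_p^2,\label{eq:Dlow}\\
\D_0(\lambda,\lambda^0)&\le\tfrac12B\|\lambda\|^2+\tfrac12(q-1)B'\|\lambda\|_p^2+\tfrac12\mu_\lambda\|\lambda-\lambda^0\|^2.\label{eq:Dup}
\end{align}
\end{lemma}

\begin{proof}
The quadratic $z\mapsto a_t(\ip gz+u(z))+\frac12\mu A_{t-1}\|z-z^{t-1}\|^2$ has Hessian $\mu A_tI$ and minimizer $z^+$. Subtracting its values at $w$ and $x$ gives \eqref{eq:primal}. Inequality \eqref{eq:dual} is the optimality condition for $\lambda^+$ combined with the three-point identity. Strong convexity of $\psi$ contributes $\frac12a_t\mu_\lambda\|\lambda-\lambda^+\|^2$, which turns $\D_{t-1}(\lambda,\lambda^+)$ into $\D_t(\lambda,\lambda^+)$.

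For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ \citep{bcl}. Since $(p-1)(q-1)=1$, this gives \eqref{eq:Dlow}. The gradients of $\|\cdot\|^2$ and $\|\cdot\|_p^2$ at $\lambda^0$ have equal coordinates, so they are orthogonal to $\lambda-\lambda^0$. Together with $A_0=1$, this gives \eqref{eq:Dup}.
\end{proof}

The last lemma is used only for Theorem~\ref{thm:lower2}. Let $\mathcal W_k(m)$ be the law of $Y^\top Y$ for a standard Gaussian $m\times k$ matrix $Y$, with $m\ge k$. This law is rotation invariant. We use two classical facts about $S=\left(\begin{smallmatrix}s&y^\top\\y&S'\end{smallmatrix}\right)\sim\mathcal W_k(m)$ \citep[Section~3.2]{muirhead}.
\begin{itemize}
\item[(W1)] The variables $s\sim\chi^2_m$, $y/\sqrt s\sim\mathcal N(0,I)$ and $S'-yy^\top/s\sim\mathcal W_{k-1}(m-1)$ are independent. Also, given $S'$, we have $y\sim\mathcal N(0,S')$.
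\item[(W2)] For a fixed unit vector $e$, we have $1/(e^\top S^{-1}e)\sim\chi^2_{m-k+1}$. In particular $\E S^{-1}=I$ if $m=k+2$.
\end{itemize}

\begin{lemma}[Wishart systems]\label{lem:wishart}
There are absolute constants $c_0>0$ and $C_0\in\mathbb N$ with the following property. Let $d=C_0R$, let $W\sim\mathcal W_d(d+2)$, and let $e$ be a fixed unit vector. The output $\hat x$ of any randomized algorithm making $R$ queries $v\mapsto Wv$ satisfies
\[
\Pr\big(\|\hat x-W^{-1}e\|\ge c_0\sqrt d\big)\ge0.4 .
\]
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and that its queries are orthonormal. We claim that after $j$ queries, the component of $W^{-1}e$ orthogonal to them has coordinates $W_j^{-1}r_j$. Here the basis and the vector $r_j$ are determined by the transcript, and given the transcript, $W_j\sim\mathcal W_k(k+2)$ with $k=d-j$. The matrix $W_j$ is the Schur complement of the queried block of $W$.

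Initially $W_0=W$ and $r_0=e$. Rotate the basis so that the next query is its first vector. Given the transcript, the answer is equivalent to the first column $(s,\sqrt s\,g)$ of $W_j$. By (W1), $s\sim\chi^2_{k+2}$, $g\sim\mathcal N(0,I_{k-1})$ and the next Schur complement $W_{j+1}$ are independent. Writing $r_j=(r',r'')\in\R\times\R^{k-1}$, block elimination proves the claim with
\[
r_{j+1}=r''-r'g/\sqrt s .
\]

We next show that $r_R$ is not small. The ratio $\xi=\|r_{j+1}\|^2/\|r_j\|^2$ satisfies
\[
\xi-1=\frac{r'^2}{\|r_j\|^2}\Big(\frac{\|g\|^2}s-1\Big)-\frac{2r'\ip{r''}g}{\|r_j\|^2\sqrt s}.
\]
We have $\E s^{-1}=1/k$, $\E s^{-2}=1/(k(k-2))$ and $\E\|g\|^4=k^2-1$. So, given the transcript, $1-1/k\le\E\xi\le1$ and $\E\xi^2\le1+C/k$. Since $k\ge d/2$,
\[
\E(\|r_R\|^2-1)^2\le(1+2C/d)^R-2(1-2/d)^R+1=O(1/C_0).
\]
For large $C_0$, we get $\|r_R\|^2\ge1/2$ with probability at least $0.9$.

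Condition on such a transcript. Rotate so that $r_R$ is a multiple of the first basis vector, and write $W_R=\left(\begin{smallmatrix}s&y^\top\\y&S'\end{smallmatrix}\right)$. The component of $W_R^{-1}r_R$ orthogonal to $r_R$ is
\[
\omega=-\|r_R\|\,\frac{S'^{-1}y}{s-y^\top S'^{-1}y}.
\]
By (W2) the denominator is $\chi^2_3$. By (W1) and (W2), $\|S'^{-1}y\|^2$ is a ratio $\chi^2_{k-1}/\chi^2_4$ with $k=d-R$. Hence $\|\omega\|\ge c_0\sqrt d$ with probability at least $0.9$, if $c_0$ is small. The law of $\omega$ is symmetric, because $y\mapsto-y$ preserves the law of $W_R$. The output is fixed by the transcript, and every vector is at distance at least $\|\omega\|$ from one of $\pm\omega$. So the probability in the statement is at least $0.9\cdot0.9/2>0.4$.
\end{proof}

\section{Convergence of \alg}\label{app:upper}

We treat both settings together. If $T=0$, then $R<18$ and the output is $x^0$, so all the bounds hold for large $C$. Assume $T\ge1$. For $\lambda\in\Lambda$ define
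\[
V_t(\lambda)=A_t\big(F(x^t,\lambda)-P^\star\big)+\frac{\mu A_t}2\|z^t-\xs\|^2+\D_t(\lambda,\lambda^t).
\]
The weights are bounded and the gradients grow at most linearly. By induction all iterates have finite second moments, so the expectations below exist.

\subsection{Technical Lemma}

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:robust} holds with $\eta\ge\sigma$, and that
\begin{equation}\label{eq:need}
2\kappa a_t^2\le A_tA_{t-1},\qquad\D_{t-1}(\lambda,\lambda')\ge5\eta^2c_t\|\lambda-\lambda'\|_p^2\quad\text{on }\Delta^N.
\end{equation}
Then there is a random variable $\xi_t$, not depending on $\lambda$, such that
\[
V_t(\lambda)\le V_{t-1}(\lambda)+\xi_t\ \text{ for all }\lambda\in\Lambda,\qquad\E\xi_t\le15\sigma^2c_t\,\E\|\lambda^{t-1}\|^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$ from $a,\alpha,y,w,\nu,s$. Put
\[
\delta=w-z^{t-1},\quad\hat s=\bar s+\hat G\delta,\quad g=G^\top\nu,\quad\hat g=\bar G^\top\lambda^{t-1}+\hat G^\top(\nu-\lambda^{t-1}).
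\]

\emph{Losses.} By the definition of $s$ and the convexity of $u$,
\begin{equation}\label{eq:s1}
A_t\big(F(x^t,\lambda)-P^\star\big)-A_{t-1}\big(F(x^{t-1},\lambda)-P^\star\big)\le a\big(\ip s\lambda-\psi(\lambda)+u(w)-P^\star\big).
\end{equation}
Each $h_i$ is convex and $L$-smooth, and $x^t-y=\alpha\delta$. Therefore
\[
s-\bar s=\frac{h(x^t)-h(y)}\alpha=H\delta+r,\qquad0\le r_i\le\frac{L\alpha}2\|\delta\|^2 .
\]
In particular $s-\hat s=r-\hat U\delta$. Coordinatewise we have $h(x^{t-1})\ge h(y)+H(x^{t-1}-y)$. Since $A_{t-1}(x^{t-1}-y)=-a(z^{t-1}-y)$, it follows that
\[
\bar s\le h(y)+H(z^{t-1}-y)\le h(\xs)+H(z^{t-1}-\xs).
\]
So $s\le h(\xs)+H(w-\xs)+r$. Using $\nu\ge0$ and $F(\xs,\nu)\le P^\star$, we obtain
\begin{equation}\label{eq:s2}
\ip s\nu-\psi(\nu)-P^\star\le\ip{g-U^\top\nu}{w-\xs}-u(\xs)+\ip r\nu .
\end{equation}

\emph{Dual steps.} Apply \eqref{eq:dual} to $\lambda^t=Y_t(s)$ with comparator $\lambda$, and to $\nu=Y_t(\hat s)$ with comparator $\lambda^t$. Add the two inequalities and use $\D_t\ge\D_{t-1}$. With $\mathcal D=\D_{t-1}(\lambda^t,\nu)+\D_{t-1}(\nu,\lambda^{t-1})$, this gives
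\begin{multline}\label{eq:s3}
a\big(\ip s\lambda-\psi(\lambda)\big)\le a\big(\ip s\nu-\psi(\nu)\big)+a\ip{r-\hat U\delta}{\lambda^t-\nu}\\+\D_{t-1}(\lambda,\lambda^{t-1})-\D_t(\lambda,\lambda^t)-\mathcal D .
\end{multline}

\emph{Primal step.} We have $w-z^t=\frac\alpha\mu(g-\hat g)$. So \eqref{eq:primal} gives
\begin{multline}\label{eq:s4}
a\big(\ip g{w-\xs}+u(w)-u(\xs)\big)\le\frac{\mu A_{t-1}}2\big(\|z^{t-1}-\xs\|^2-\|\delta\|^2\big)\\-\frac{\mu A_t}2\|z^t-\xs\|^2+\frac{c_t}2\|g-\hat g\|^2 .
\end{multline}

\emph{Combination.} Chain \eqref{eq:s1}, \eqref{eq:s3}, \eqref{eq:s2} and \eqref{eq:s4}. The terms containing $r$ add up to
\[
a\ip r{\lambda^t}\le\frac{La^2}{2A_t}\|\delta\|^2\le\frac{\mu A_{t-1}}4\|\delta\|^2,
\]
by \eqref{eq:need}. Young's inequality gives
\[
-a\ip{\hat U\delta}{\lambda^t-\nu}\le\frac{\mu A_{t-1}}4\|\delta\|^2+c_t\|\hat U^\top(\lambda^t-\nu)\|^2 .
\]
The terms in $\|\delta\|^2$ cancel. Thus $V_t(\lambda)\le V_{t-1}(\lambda)+\xi_t$ with
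\[
\xi_t=c_t\|\hat U^\top(\lambda^t-\nu)\|^2+\frac{c_t}2\|g-\hat g\|^2-a\ip{U^\top\nu}{w-\xs}-\mathcal D .
\]

\emph{Expectation.} The vector $\lambda^{t-1}$ is determined before the first batch is drawn, and $(\nu,w)$ before the second. So the inner product in $\xi_t$ has mean zero. Independence across clients, and $\|\cdot\|\le\|\cdot\|_p$, give
\[
\E\|\bar U^\top\lambda^{t-1}\|^2\le\sigma^2\E\|\lambda^{t-1}\|^2,\qquad
\E\|U^\top\nu\|^2\le\sigma^2\E\|\nu\|^2\le2\sigma^2\E\big[\|\lambda^{t-1}\|^2+\|\nu-\lambda^{t-1}\|_p^2\big].
\]
Moreover $g-\hat g=U^\top\nu-\bar U^\top\lambda^{t-1}-\hat U^\top(\nu-\lambda^{t-1})$. Bound its squared norm by three times the sum of the three squared norms, and apply \eqref{eq:robust} and \eqref{eq:need}:
\[
\frac{\E\xi_t}{c_t}\le\E\Big[\tfrac92\sigma^2\|\lambda^{t-1}\|^2+(M_t^2-5\eta^2)\|\lambda^t-\nu\|_p^2+\big(\tfrac32M_t^2+3\sigma^2-5\eta^2\big)\|\nu-\lambda^{t-1}\|_p^2\Big].
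\]
Both squared $\ell_p$ distances are at most $4$, and $\sigma\le\eta$. So the last two terms have total expectation at most $10\,\E(M_t^2-\eta^2)_+\le10\sigma^2/N$. The lemma follows because $\|\lambda^{t-1}\|^2\ge1/N$.
\end{proof}

\subsection{How to Set the Parameters}

\begin{lemma}\label{lem:schedule}
The schedule \eqref{eq:schedule} satisfies
\[
A_T\ge e^{3\theta T/4},\qquad\sum_{t=1}^Tc_t\le\frac{12A_T}{\mu T},\qquad\max_tc_t\le\frac{24A_T}{\mu T^2}.
\]
Under either Condition~\ref{cond:scc} or Condition~\ref{cond:scsc}, \eqref{eq:need} holds for all $t$.
\end{lemma}

\begin{proof}
We have $S_T\ge(1+\theta)^{T_0+1}$ and $\theta\le1/3$, so $A_T\ge(1+\theta)^T\ge e^{3\theta T/4}$. The increments $d_t=S_t-S_{t-1}$ satisfy
\[
d_t\le\theta S_{t-1},\qquad d_t\le\theta S_{T_0}\le\frac{S_T}{T-T_0}\le\frac{2S_T}T .
\]
Since $a_t=d_t(S_t+S_{t-1})$, we get $c_t\le(7/3)^2d_t^2/\mu\le6d_t^2/\mu$. Together with $\sum_td_t\le S_T$, this proves the two bounds on $c_t$.

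Next, $a_t\le2\theta S_{t-1}S_t$ and $\theta^2\le1/(9\kappa)$ give the first part of \eqref{eq:need}. Under Condition~\ref{cond:scc}, the second part follows from \eqref{eq:Dlow} and the choice of $B'$. Under Condition~\ref{cond:scsc} we have $p=2$, and it follows from \eqref{eq:Dlow} and
\[
5\eta^2c_t\le30\eta^2\theta^2A_{t-1}/\mu\le\tfrac{30}{63}\mu_\lambda A_{t-1}.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorems~\ref{thm:scc} and~\ref{thm:scsc}]
The function $F(\cdot,\ls)$ is $L$-smooth and $\mu$-strongly convex, with minimum value $P^\star$ at $\xs$. Hence
\[
V_t(\ls)\ge\frac{\mu A_t}2\|x^t-\xs\|^2+\frac B2\|\lambda^t-\ls\|^2,\qquad V_0(\ls)\le L\|x^0-\xs\|^2+\D_0(\ls,\lambda^0).
\]
Let $\bar V=\max_{0\le t\le T}\E V_t(\ls)$. If $\zeta>0$, then $\E\|\lambda^{t-1}\|^2\le2\|\ls\|^2+4\bar V/B$. Since $15\sigma^2\sum_tc_t=B/8$, Lemma~\ref{lem:step} gives
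\[
\bar V\le V_0(\ls)+\frac B4\|\ls\|^2+\frac{\bar V}2 .
\]
If $\zeta=0$, the same inequality is immediate from that lemma. Rearranging and using \eqref{eq:Dup},
\begin{equation}\label{eq:master}
\E\|x^T-\xs\|^2\le\frac{4L\|x^0-\xs\|^2+2\mu_\lambda\|\lambda^0-\ls\|^2+3B\|\ls\|^2+2(q-1)B'\|\ls\|_p^2}{\mu A_T}.
\end{equation}
We have $T\ge R/36$ and $\sigma^2\le\zeta^2/J$. Lemma~\ref{lem:schedule} therefore yields
\begin{equation}\label{eq:sizes}
\frac1{A_T}\le e^{-\theta R/48},\qquad\frac B{A_T}\le\frac{C\zeta^2}{\mu JR},\qquad\frac{B'}{A_T}\le\frac{C\eta^2}{\mu R^2}.
\end{equation}
Also $\eta^2\le CqN^{2/q}\zeta^2/J$.

Under Condition~\ref{cond:scsc}, $B'=0$ and $\theta\ge c/\sqrt{\bar\kappa}$. This proves Theorem~\ref{thm:scsc}.

Under Condition~\ref{cond:scc}, $\mu_\lambda=0$. The quantity $q^2N^{2/q}\|\ls\|_p^2$ equals $4N\|\ls\|^2$ in case (a). In case (b) it is at most $C\log^2(2N)$, since $\|\ls\|_p\le1$. This proves \eqref{eq:main}.

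For \eqref{eq:gap}, recall that $\xi_t$ does not depend on $\lambda$. We may thus sum the inequalities of Lemma~\ref{lem:step} and maximize over $\lambda$ before taking expectations. We have $\|\lambda^{t-1}\|^2\le\chi$ and $\frac\mu2\|x^0-\xs\|^2\le P(x^0)-P^\star$, so
\[
A_T\big(\E P(x^T)-P^\star\big)\le2\big(P(x^0)-P^\star\big)+\max_{\lambda\in\Lambda}\D_0(\lambda,\lambda^0)+B\chi/8 .
\]
Now apply \eqref{eq:Dup} and \eqref{eq:sizes} as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agg}]
If $\hat G=0$ and $\sum_iv_i=0$, then $\hat U^\top v=-\sum_iv_i\nabla f_i(y^t)$. So \eqref{eq:robust} holds with $M_t=L_{\lambda x}$. No other property of $\hat G$ was used above. Apply \eqref{eq:master} and \eqref{eq:sizes} with $\eta^2\le L_{\lambda x}^2+\zeta^2/J$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

The notation in this appendix is independent of the parameters of \alg.

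\subsection{Proof of Theorem~\ref{thm:lower1}}

Let $\pi=1/(2JR)$ and $s^2=\pi\zeta^2$. Split $\R^{2NR}$ into $N$ orthogonal blocks of dimension $2R$. Independently for each $i$, draw $a_i$ uniformly from the sphere of radius $s$ in block $i$. Set
\[
f_i(x)=\frac\mu2\|x\|^2+\ip{a_i}x+v_i+\frac{\lambda_i^\circ s^2}\mu .
\]
The minimizer of $F(\cdot,\lambda^\circ)$ is $\xs=-\sum_i\lambda^\circ_ia_i/\mu$, and $f_i(\xs)=\frac\mu2\|\xs\|^2+v_i$. So $(\xs,\lambda^\circ)$ is a saddle point, and $\|\xs\|^2=\|\lambda^\circ\|^2s^2/\mu^2$. A gradient call returns $\mu x+a_i/\pi$ with probability $\pi$, and $\mu x$ otherwise. It is unbiased and has variance at most $s^2/\pi=\zeta^2$.

Fix $i$. With probability at least $1/2$, independently of the instance, all $JR$ coins of client $i$ select the second outcome. Condition on this event, on the other clients' vectors and coins, and on the algorithm's randomness. The algorithm then learns about $a_i$ only through $R$ adaptive inner products. We may take their directions to be orthonormal vectors in block $i$.

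By rotation invariance, the answers have the law of the first $R$ coordinates of $a_i$. Given the answers, the component of $a_i$ orthogonal to the queries is uniform on a centred sphere. Its expected squared norm is $s^2/2$. Block $i$ therefore contributes at least $\frac12\cdot\frac12(\lambda_i^\circ s/\mu)^2$ to $\E\|\hat x-\xs\|^2$. Sum over $i$, and choose an instance whose error is at least the average. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

We hide a Wishart matrix in the covariance of the client gradients. Its scale is too small for the gradient samples to detect, and each loss vector reveals at most one matrix-vector product.

\paragraph{The instance.} By scaling $F$, assume $\mu=1$. Let $n=N/2$, and take $d,W,e$ from Lemma~\ref{lem:wishart}. The singular values of a standard Gaussian $m\times d$ matrix, $m\ge d$, lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Corollary~5.35]{vershynin}. By this bound, (W2) and Markov's inequality, there is an absolute constant $C_1\ge1$ for which the event
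\[
\mathcal G=\big\{\|W\|\le C_1d,\ \ \|W^{-1}\|\le C_1d,\ \ e^\top W^{-1}e\le C_1\big\}
\]
has probability at least $0.98$. Let $\gamma>0$ be an absolute constant, small in terms of $c_0$ and $C_1$. Put
\[
\tau^2=\frac{\zeta^2}{2dJR},\quad\phi=\frac\gamma{\sqrt n\,d^{3/2}},\quad\delta=\frac\gamma d,\quad\rho=\tau^2\phi\delta,\quad\beta^2=\frac{\gamma\tau^2\phi\delta^2}{\log N},\quad K=\phi W .
\]
Then $\beta^2d$ is within absolute constant factors of $\varepsilon_\star$. On $\mathcal G$ we have $\|K\|_F\le\gamma C_1/\sqrt n\le1/2$.

On $\mathcal G$, draw the rows $a_1,\dots,a_n$ of a matrix $A$ independently from $\mathcal N(0,\Sigma)$, where $\Sigma=\tau^2K(I-K)^{-1}$. Off $\mathcal G$, set $A=0$. The clients come in pairs, with losses
\[
f_{i,\pm}(x)=\tfrac12\|x\|^2-\tfrac\beta\delta\ip ex\pm\ip{a_i}x .
\]
A gradient call adds noise $\mathcal N(0,\zeta^2I/d)$.

\paragraph{Reduction to matrix-vector products.} After known terms are removed, the gradient calls of pair $i$ give at most $2JR$ independent samples from $\mathcal N(a_i,\zeta^2I/d)$, whatever the query points. Give all $2JR$ samples to the algorithm at the start. Their mean $\hat a_i\sim\mathcal N(a_i,\tau^2I)$ is sufficient. We may thus regard the algorithm as receiving the matrix $\hat A$ with rows $\hat a_i$, and then making $R$ queries $v\mapsto Av$.

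Fix $W$ in $\mathcal G$. Gaussian conditioning shows that $\hat a_i\sim\mathcal N(0,\tau^2(I-K)^{-1})$ and
\begin{equation}\label{eq:posterior}
A=\hat AK+\tau ZK^{1/2},
\end{equation}
where $Z$ is standard Gaussian and independent of $\hat A$. Define an \emph{ideal} experiment, for every $W$, by drawing $\hat a_i\sim\mathcal N(0,\tau^2I)$ instead and defining $A$ by \eqref{eq:posterior}. For $W$ in $\mathcal G$, the Kullback--Leibler divergence of the ideal law of $(\hat A,A)$ from the real one is
\[
\frac n2\big(-\operatorname{tr}K-\log\det(I-K)\big)\le\frac n2\|K\|_F^2\le\frac{\gamma^2C_1^2}2 .
\]
By Pinsker's inequality, the two laws are within $0.01$ in total variation.

The ideal experiment can be simulated with $R$ products with $W$. The matrix $\hat A$ is independent of $W$, and $\hat AKv_j$ is computed from $Wv_j$. Given $W$ and the past, $ZK^{1/2}v_j$ is Gaussian. Its mean and covariance depend only on the earlier vectors $ZK^{1/2}v_k$ and the numbers $v_k^\top Kv_l$ with $k,l\le j$, all of which the simulator knows. Lemma~\ref{lem:wishart} therefore applies to $\hat x/\beta$. Returning to the real experiment,
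\begin{equation}\label{eq:far}
\Pr\big(\mathcal G\text{ and }\|\hat x-\beta W^{-1}e\|\ge c_0\beta\sqrt d\big)\ge0.4-0.02-0.01=0.37 .
\end{equation}

\paragraph{The saddle point.} Fix $W$ in $\mathcal G$, and define
\[
\widehat W=\delta I+\frac{A^\top A}{n\tau^2\phi},\qquad x^\circ=\beta\widehat W^{-1}e,\qquad\lambda^\circ_{i,\pm}=\frac1N\Big(1\pm\frac{\ip{a_i}{x^\circ}}\rho\Big).
\]
If the constant in $N\ge CR$ is large enough, the singular value bound gives $(1-\gamma)\Sigma\preceq A^\top A/n\preceq(1+\gamma)\Sigma$ with probability at least $0.99$. We also have $W\preceq\Sigma/(\tau^2\phi)\preceq(1+2\gamma C_1)W$ and $\delta I\preceq\gamma C_1W$. On this event, $(1-\iota)W\preceq\widehat W\preceq(1+\iota)W$ with $\iota=6\gamma C_1\le1/2$. So $\|W^{1/2}\widehat W^{-1}W^{1/2}-I\|\le2\iota$, and the definition of $\mathcal G$ gives
\begin{equation}\label{eq:near}
\|x^\circ-\beta W^{-1}e\|\le2\iota C_1\beta\sqrt d\le\tfrac12c_0\beta\sqrt d,\qquad\|x^\circ\|\le2C_1\beta\sqrt d .
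\end{equation}
It also gives $\|Ax^\circ\|^2\le n\tau^2\phi\beta^2\,e^\top\widehat W^{-1}e\le2C_1n\tau^2\phi\beta^2$.

Multiplying $A$ on the left by an orthogonal matrix changes neither its law nor $x^\circ$. The direction of $Ax^\circ$ is therefore uniform in $\R^n$. So $\|Ax^\circ\|_\infty^2\le C\|Ax^\circ\|^2(\log N)/n$ with probability at least $0.99$. When both events occur,
\[
\|Ax^\circ\|_\infty^2\le2CC_1\tau^2\phi\beta^2\log N=2CC_1\gamma\rho^2\le\rho^2 .
\]
Then $\lambda^\circ\in\Delta^N$ and all its entries are at most $2/N$, so $\|\lambda^\circ\|^2\le2/N$. Direct calculation gives
\[
\nabla_xF(x^\circ,\lambda^\circ)=\frac{\widehat Wx^\circ-\beta e}\delta=0,\qquad
\frac{\partial F}{\partial\lambda_{i,\pm}}(x^\circ,\lambda^\circ)=\tfrac12\|x^\circ\|^2-\tfrac\beta\delta\ip e{x^\circ}.
\]
The second expression is the same for all clients. Hence $(x^\circ,\lambda^\circ)$ is the saddle point $(\xs,\ls)$.

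\paragraph{Conclusion.} Combine \eqref{eq:far} and \eqref{eq:near}. With probability at least $0.35$ over the instance and the run,
\[
\|\ls\|^2\le2/N,\qquad\|\xs\|^2\le4C_1^2\beta^2d,\qquad\|\hat x-\xs\|^2\ge c_0^2\beta^2d/4 .
\]
So some fixed instance has the first two properties, and has the third with probability at least $0.35$ over the run. Since $\beta^2d$ is of order $\varepsilon_\star$, the theorem follows. \qed

\end{document}
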